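\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Patterned random matrices:\\ every spacing law of mean at most one occurs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine all the limiting level spacing laws of real symmetric $n\times n$ patterned matrices with $(n+1)/2$ independent standard Gaussian entries, zero entries being allowed. They are exactly the probability laws on $[0,\infty)$ of mean at most one. More generally, the possible joint laws of consecutive spacings are exactly the stationary reversible laws of mean at most one. Each is attained by a pattern that obeys the semicircle law and has no exact symmetry. The pattern is a symmetric circulant over a non-abelian group, bordered by slightly more than $\sqrt n$ rows and columns. One variable is repeated many times in the border, and every other variable occurs at most twice in a row. With an ordinary symmetric circulant, whose eigenvalue density is Gaussian, such a border produces the Wigner--Dyson statistics of any index $\beta>0$, and also the equally spaced spectrum.
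\end{abstract}

\section{Introduction}

Random matrix theory grew out of Wigner's proposal that the level fluctuations of a complicated system depend on its symmetries alone. Dyson's classification \cite{Dyson} assigns to real symmetric matrices the statistics of the Gaussian orthogonal ensemble (GOE), with repulsion index $\beta=1$. These statistics are expected for chaotic systems with time reversal symmetry \cite{BGS}, and Poisson statistics for generic integrable systems \cite{BT}. For matrices with of order $n^2$ random degrees of freedom, universality is a theorem in great generality \cite{EKS}.

Toeplitz, Hankel and circulant matrices have only of order $n$ independent entries. Their eigenvalue densities have been studied extensively \cite{Bose,MMS}, and Banerjee and Talukdar \cite{BaTa} recently showed that few independent entries are compatible with the semicircle law. Less is known about spacings. Intermediate statistics have been observed numerically for Toeplitz and Hankel matrices \cite{Bog,BG}. Ali and Srivastava \cite{AS} compared three real symmetric patterns with exactly $(n+1)/2$ independent entries, analytically for $n=3$ and numerically for large $n$. For large $n$ two of them gave Poisson spacings. The third, the palindromic Toeplitz pattern, gave a level repulsion unlike that of the GOE. This raises the question of which spacing laws are compatible with this symmetry class and this number of entries. We answer it completely for independent, identically distributed Gaussian entries.

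A \emph{pattern} is a symmetric $n\times n$ array in which every entry is zero or one of a list of variables. Substituting independent standard Gaussians for the variables gives a random matrix $H$. Throughout, $n$ is odd and large. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $H/\sqrt n$. We unfold them with a fixed density $\rho$, which will be the semicircle density on $[-2,2]$ or the standard Gaussian density:
\begin{equation}\label{unfold}
x_i=n\int_{-\infty}^{\lambda_i}\rho(\lambda)\,d\lambda,\qquad s_i=x_{i+1}-x_i .
\end{equation}
Put $s_i=0$ for $i\ge n$. All the spacing statistics are contained in the random probability measure
\begin{equation}\label{emp}
\cS_n=\frac1n\sum_{i=1}^n\delta_{(s_i,s_{i+1},s_{i+2},\dots)}
\end{equation}
on $[0,\infty)^{\mathbb N}$. Its first marginal is the nearest neighbour spacing distribution. Convergence of such measures means weak convergence in probability.

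Fix a sequence $\omega_n\to\infty$, growing as slowly as one likes. We call a sequence of patterns \emph{admissible} if it has the following properties.
\begin{itemize}
\item[(i)] There are exactly $(n+1)/2$ variables.
\item[(ii)] The pattern consists of a \emph{core} and a \emph{border}. The core is a symmetric circulant over a finite group $\Gamma$, that is, $(a_{x^{-1}y})_{x,y\in\Gamma}$ with one variable $a_\gamma=a_{\gamma^{-1}}$ for each pair $\{\gamma,\gamma^{-1}\}$. The border consists of at most $\omega_n\sqrt n$ further rows and columns, filled with zeros and new variables.
\item[(iii)] One border variable, $g$, occurs at most $\omega_n n$ times in all. Every other variable occurs at most twice in each row.
\item[(iv)] Only multiples of the identity commute with all the matrices of the pattern.
\end{itemize}
By (iv), the spectrum is already symmetry reduced in the sense of \cite{AS}. We call a stationary sequence \emph{reversible} if $(s_1,\dots,s_k)$ and $(s_k,\dots,s_1)$ have the same law for every $k$.

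\begin{theorem}\label{all}
Let $\rho$ be the semicircle density and let $Q$ be a probability law on $[0,\infty)^{\mathbb N}$. The following are equivalent.
\begin{itemize}
\item[(a)] $\cS_n\to Q$ for some sequence of patterns.
\item[(b)] $Q$ is stationary and reversible, and $\int s_1\,dQ\le1$.
\item[(c)] $\cS_n\to Q$ for an admissible sequence of patterns whose eigenvalue distribution converges to $\rho$.
\end{itemize}
\end{theorem}

Taking independent spacings in (b), and noting that always $\sum_is_i\le n$, we obtain the following.

\begin{corollary}
A probability law on $[0,\infty)$ is the limiting nearest neighbour spacing distribution of a sequence of patterns with $(n+1)/2$ variables if and only if its mean is at most one.
\end{corollary}

Thus every repulsion exponent occurs, and so do a hard gap at the origin and a power law tail of finite mean. The group used for Theorem \ref{all} is not abelian. The ordinary symmetric circulant, which is the second ensemble of \cite{AS}, already gives all the Wigner--Dyson laws. Let $Q_\beta$ be the law of the successive spacings seen from a typical point of the $\mathrm{Sine}_\beta$ process of unit density \cite{VV}. For $\beta=1,2,4$ these are the bulk spacings of the Gaussian orthogonal, unitary and symplectic ensembles. Let $Q_\infty$ be the point mass at $(1,1,\dots)$.

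\begin{theorem}\label{beta}
Let $\rho$ be the standard Gaussian density and let $0<\beta\le\infty$. There is an admissible sequence of patterns with cyclic $\Gamma$ whose eigenvalue distribution converges to $\rho$ and for which $\cS_n\to Q_\beta$.
\end{theorem}

In both theorems the border is chosen before the variables are drawn. It accounts for a vanishing fraction of the levels, and it has to rearrange the remaining levels without reference to where they lie.

The closest earlier results are of two kinds. A perturbation of rank one turns a Poisson spectrum into one with a particular form of repulsion \cite{BGSch}. Every index $\beta$ can be realized by band matrices whose entries have specially chosen, non-identical distributions \cite{DE,KN,KS}, and we use \cite{KS} for Theorem \ref{beta}. Our construction borrows three further ideas. The border is eliminated by a Schrieffer--Wolff rotation \cite{SW}. The resulting coupling is a real form of Liv\v sic's triangular model \cite{Liv}, which also appears in the Russian doll model of superconductivity \cite{LRS}. The eigenvalue equation is that of a quantum graph, and for Theorem \ref{beta} we treat it by the torus flow of Barra and Gaspard \cite{BaGa}; see also \cite{AV}.

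Section 2 shows that a border can imitate a coupling of finite rank. Section 3 constructs a coupling whose eigenvalue equation can be solved. Theorems \ref{all} and \ref{beta} are proved in Sections 4 and 5.

\section{Circulant matrices with additional rows}

The simplest bordered circulant is the $3\times3$ palindromic Toeplitz matrix
\[
\left(\begin{array}{cc|c}a&b&a\\ b&a&b\\ \hline a&b&a\end{array}\right).
\]
In every dimension this pattern is a symmetric circulant with one extra row and column. The repulsion reported in \cite{AS} is therefore caused by a single row. We now work out what a larger border can do.

\subsection{Comparing spectra}

Formula \eqref{emp}, with $k$ in place of $n$, assigns a measure to any nondecreasing list of $k$ points. For a symmetric matrix $A$ of any size, let $\cS[A]$ be the measure of its eigenvalues unfolded by \eqref{unfold}. Let $\dist$ be the Wasserstein distance for the metric $\sum_{j\ge1}2^{-j}\min(|s_j-s_j'|,1)$. It metrizes weak convergence. Matching corresponding points gives the first two of the following facts.
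\begin{itemize}
\item[(D1)] The measures of two lists of length $k$ are at distance at most $k^{-1}\sum_i|s_i-s_i'|$.
\item[(D2)] Inserting $r$ points into a list of length $k$ moves its measure by $O(r/k)$. If the list is cut into $r$ consecutive pieces, its measure is within $O(r/k)$ of the weighted average of their measures.
\item[(D3)] For symmetric $n\times n$ matrices, $\dist(\cS[A],\cS[A'])\le2\|\rho\|_\infty\|A-A'\|_{\rm tr}$.
\end{itemize}
Here $\|\cdot\|_{\rm tr}$ is the trace norm. Fact (D3) follows from (D1) and Lidskii's inequality $\sum_i|\lambda_i(A)-\lambda_i(A')|\le\|A-A'\|_{\rm tr}$.

\subsection{The border}

Let $F$ be a fixed group of odd order. Let $\Gamma=F\times\Z_M$ with $M$ odd, let $n_0=|\Gamma|$, and let $T=(a_{x^{-1}y})$ be the core. It has $(n_0+1)/2$ variables. For a nonempty set $S\subset\Z_M$, define an isometry $\cI:\R^F\to\R^\Gamma$ and Fourier coefficients $c_k$ by
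\[
\cI f=f\otimes\frac{\one_S}{\sqrt{|S|}},\qquad
\frac{\one_S}{\sqrt{|S|}}=\sum_{k\in\Z_M}c_k\frac{\chi_k}{\sqrt M},\qquad \chi_k(x)=e^{2\pi ikx/M}.
\]
We need sets for which few coefficients are small:
\begin{equation}\label{flat}
\limsup_{M\to\infty}\frac1M\#\{k:M|c_k|^2<\delta\}\le c_*\,\delta^{1/4}\qquad\text{for all }\delta>0,
\end{equation}
with an absolute constant $c_*$.

Such sets exist with $|S|\sim\sigma$ whenever $\sigma\to\infty$ and $\sigma=o(M)$. Indeed, include each point independently with probability $\sigma/M$, and put $W_k=\sigma^{-1}|\sum_{x\in S}\chi_k(x)|^2$. For $k\ne0$ the real part of the sum has mean zero and variance $\frac\sigma2(1-\sigma/M)$. The Berry--Esseen theorem gives $\mathbb P(W_k\le\delta)=O(\delta^{1/2}+\sigma^{-1/2})$, so $\E(W_k+1/\sigma)^{-1/4}=O(1)$. By Markov's inequality, some $S$ with $|S|\sim\sigma$ has $\sum_{k\neq0}(W_k+1/\sigma)^{-1/4}=O(M)$. This implies \eqref{flat}.

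For a real symmetric matrix $C$ on $\R^F$, put
\begin{equation}\label{HC}
H_C=\frac{T}{\sqrt n}+\kappa\,\cI C\cI^{\top},\qquad \kappa=g\sqrt{n_0/n}.
\end{equation}
From here to the end of the proofs of the existence statements, expectations are conditional on $g>0$.

\begin{lemma}\label{border}
Fix $F$, $C\neq0$ and $\eps>0$. For all large odd $n$ there are $M\equiv1\pmod{2|F|}$, sets $S$ satisfying \eqref{flat}, and patterns with core $T$ satisfying (i)--(iv) with a constant in place of $\omega_n$, such that
\[
\limsup_{n\to\infty}\E\dist(\cS_n,\cS[H_C])\le\eps .
\]
\end{lemma}

\begin{proof}
Take a large integer $h$ and a nonzero symmetric integer matrix $C'$ with $\|C'/h-C\|_{\rm tr}=O(1/h)$. Write
\[
C'=\sum_{\nu=1}^b\epsilon_\nu\one_{U_\nu}\one_{U_\nu}^{\top},\qquad \epsilon_\nu=\pm1,
\]
with sets $U_\nu\subset F$ of one or two elements. Let $\mu$ be a further large constant and $R=\lfloor\mu\sqrt n\rfloor$. Take the largest $M\equiv1\pmod{2|F|}$ for which $r=n-n_0\ge2bR$. Then $r$ is even and $r=O(\sqrt n)$. Choose $S$ satisfying \eqref{flat} with $|S|\sim\sqrt n/h$.

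\emph{The variable $g$.} For each $\nu$ reserve two groups of $R$ border indices. Put $g$ in all entries joining the first group to $U_\nu\times S$. On the two groups together put the block $gD_\nu\otimes\one\one^{\top}$, where
\[
D_\nu=\begin{pmatrix}1&0\\0&1\end{pmatrix}\ \text{ if }\epsilon_\nu=-1,\qquad
D_\nu=\begin{pmatrix}0&1\\1&1\end{pmatrix}\ \text{ if }\epsilon_\nu=1 .
\]
In both cases $(D_\nu^{-1})_{11}=-\epsilon_\nu$. For the moment all other border entries are zero.

The matrix vanishes on the space $\mathcal Z$ of border vectors orthogonal to the indicators of the $2b$ groups. On $\mathcal Z^\perp$, after division by $\sqrt n$, it equals $\mathbf T+\mathbf V+\mathbf D$, where
\[
\mathbf T=\begin{pmatrix}T/\sqrt n&0\\0&0\end{pmatrix},\qquad
\mathbf V=\begin{pmatrix}0&V\\V^{\top}&0\end{pmatrix},\qquad
\mathbf D=\begin{pmatrix}0&0\\0&D\end{pmatrix}.
\]
Here $D=gRn^{-1/2}\bigoplus_\nu D_\nu$, and the nonzero columns of $V$ are $g\sqrt{R/n}\,\one_{U_\nu\times S}$. Hence
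\begin{equation}\label{schur}
-VD^{-1}V^{\top}=\frac{g|S|}{\sqrt n}\,\cI C'\cI^{\top}.
\end{equation}
Define the antisymmetric matrix
\[
X=\begin{pmatrix}0&VD^{-1}\\-D^{-1}V^{\top}&0\end{pmatrix},\qquad\text{so that}\qquad [X,\mathbf D]=\mathbf V .
\]
The matrices $X,\mathbf V,\mathbf D$ have rank at most $4b$. Their norms are $O(\mu^{-1/2})$, $O(g\mu^{1/2})$ and $O(g\mu)$, with constants independent of $\mu$ and $n$. Moreover $\E T^2\le2n_0$ and $X$ is not random, so $\E\|[X,\mathbf T]\|_{\rm tr}=O(\mu^{-1/2})$. Apply Taylor's formula to order $0$, $1$ and $2$ to the conjugates of $\mathbf T$, $\mathbf V$ and $\mathbf D$ respectively. This gives
\[
e^{-X}(\mathbf T+\mathbf V+\mathbf D)e^{X}=\mathbf T+\mathbf D-\tfrac12[X,\mathbf V]+\mathbf E,\qquad \E\|\mathbf E\|_{\rm tr}=O(\mu^{-1/2}).
\]
The main term is block diagonal, with core block $T/\sqrt n-VD^{-1}V^{\top}$. By \eqref{schur}, this block differs from $H_C$ by $O(1/h)+o(1)$ in expected trace norm.

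\emph{The remaining variables.} Number the border indices $1,\dots,r$ and overwrite some entries with new variables, keeping the array symmetric. Put one common variable in the entries $(i,i+1)$ for $1\le i<r$. Put distinct variables in the entries $(1,y)$ for $y\in F\times\{0,1\}$. Put distinct variables in the first $r/2-2|F|-2$ diagonal entries of the border. The border now has $r/2$ variables, so (i)--(iii) hold.

This change is a tridiagonal matrix on the border plus a matrix of rank two. After division by $\sqrt n$ its expected norm is $O(\sqrt{\log n/n})$. Apart from its compression to $\mathcal Z$, it has rank at most $4b+2$. Thus $H/\sqrt n$ is orthogonally equivalent to the direct sum of $H_C$ and an $r\times r$ matrix, up to an error of small expected trace norm. Choose first $h$ and then $\mu$ large, and apply (D3) and (D2).

\emph{Property (iv).} Let $Y$ commute with the pattern, and hence with the coefficient matrix of each variable. One coefficient matrix is the projection onto the first border vector $\delta_1$, so $Y\delta_1=c\,\delta_1$ for some $c$. The kernel of $Y-c$ is invariant under all coefficient matrices. The variable in the entries $(i,i+1)$ shows that the kernel contains all border vectors. The entries $(1,y)$ show that it contains $\delta_{(x,0)}$ and $\delta_{(x,1)}$ for all $x\in F$. The coefficient matrix of $a_{(e,1)}$ sends $\delta_{(x,k)}$ to $\delta_{(x,k+1)}+\delta_{(x,k-1)}$. By induction on $k$, the kernel is the whole space.
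\end{proof}

\subsection{Reduction to a fixed coupling}\label{reduction}

To prove the existence statements of both theorems, it is enough to find for every $\eps>0$ a group $F$ and a matrix $C$ with two properties, valid whenever $n_0/n\to1$ and \eqref{flat} holds. The first is
\begin{equation}\label{goal}
\limsup_{n\to\infty}\E\dist(\cS[H_C],Q)\le\eps .
\end{equation}
The second is the same bound for the Kolmogorov distance between $\rho$ and the eigenvalue distribution of $T/\sqrt n$. By interlacing, the border changes this distance by $o(1)$.

Indeed, apply Lemma \ref{border} and let $\eps=\eps_n$ tend to zero slowly enough that the estimates hold and the constants stay below $\omega_n$. This gives an admissible sequence with $\cS_n\to Q$, conditionally on $g>0$. Changing the signs of all variables exchanges $g>0$ with $g<0$. Since $\rho$ is even, it also reverses the list of spacings. The laws $Q$ in both theorems are reversible, so the convergence holds for $g<0$ as well.

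\section{Circulant matrices with a coupling of finite rank}

The simplest case of our coupling is the Hermitian matrix with entries $E_t\delta_{ts}+i\eta\sgn(t-s)$. Its eigenvalues solve
\[
\cos\Big(\sum_t\arctan\frac{\eta}{E_t-\lambda}\Big)=0 .
\]
If $\eta$ is much larger than the mean spacing of the $E_t$, then the total phase is locally almost linear and the roots are almost equally spaced. We need a version that is real, has bounded rank, and leaves room to prescribe the spacings.

\subsection{Decomposition of the core}

Take $F=K\times\Z_q$ with $q\ge3$ odd. There are two cases.
\begin{itemize}
\item $K$ is the Heisenberg group of order $p^3$, where $p$ is an odd prime. It has $p-1$ irreducible representations of dimension $p$. We put $L=(p-1)q/2$.
\item $K$ is trivial. We put $p=1$ and $L=(q-1)/2$.
\end{itemize}
Since $|F|$ is odd, the nontrivial irreducible unitary representations of $F$ of dimension $p$ form $L$ conjugate pairs. Choose $\pi_1,\dots,\pi_L$, one from each pair, and put $\pi_{lk}=\pi_l\otimes\chi_k$.

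We use the Fourier decomposition of a group circulant \cite{Dia}. By Schur orthogonality, the maps
\[
Y\longmapsto\sqrt{2p/n_0}\;\mathrm{Re}\Tr\big(\pi_{lk}(\cdot)Y\big)
\]
are real linear isometries from $M_p(\C)$ onto mutually orthogonal subspaces of $\R^\Gamma$. On the subspace $(l,k)$ the core acts by $Y\mapsto\hat a_{lk}Y$, where $\hat a_{lk}=\sum_\gamma a_\gamma\pi_{lk}(\gamma)$ is Hermitian.

Fix $l$ and one of the $p$ columns of $Y$, and let $k$ vary. This gives an invariant subspace $\bigoplus_k\C^p$ of complex dimension $d=pM$, which we call a \emph{cell of type $l$}. On it $T/\sqrt n$ acts as
\[
B_l=n^{-1/2}\bigoplus_k\hat a_{lk}.
\]
There are $p$ cells of each type. Their total real dimension is
\begin{equation}\label{dim}
2pLd=(1-1/p)n_0\quad\text{or}\quad(1-1/q)n_0
\end{equation}
in the two cases.

Each cell contains the unit vector $v=(c_ke_1)_k$. We call the real plane $\C v$ its \emph{port}. The ports are the images under $\cI$ of mutually orthogonal planes in $\R^F$ that do not depend on $M$ or $S$. We may therefore specify $C$ by its $2\times2$ blocks between ports, and extend it by zero.

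Define the \emph{phase} $\phi_l$ as the continuous increasing function with $\phi_l(-\infty)=0$ and
\begin{equation}\label{phase}
\tan\phi_l(\lambda)=\kappa\,\langle v,(B_l-\lambda)^{-1}v\rangle .
\end{equation}

\subsection{Eigenvalue equation}

Let $\alpha_0,\dots,\alpha_{N-2}$ lie in the open unit disc, and let $|\alpha_{N-1}|=1$. For $z_0,\dots,z_{N-1}$ on the unit circle define
\begin{equation}\label{szego}
b_0=z_0,\qquad b_{j+1}=z_{j+1}\frac{b_j-\bar\alpha_j}{1-\alpha_jb_j},\qquad
\mathcal B(z_0,\dots,z_{N-1})=\alpha_{N-1}b_{N-1}.
\end{equation}
When all the $z_j$ are equal, this is the Szeg\H o recursion for orthogonal polynomials on the circle. We use the following classical fact \cite{Simon,KN}. A probability measure supported on $N$ distinct points of the circle has Verblunsky coefficients $\alpha_j$ as above, and its support is the set of solutions of $\mathcal B(z,\dots,z)=1$.

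Divide the cells into $N$ nonempty ordered groups, which we call \emph{wires}. Let $\Phi_j$ be the sum of the phases of the cells in wire $j$, for $0\le j<N$.

\begin{lemma}\label{secular}
Suppose that $\mathcal B(1,\dots,1)\ne1$. There is a real symmetric matrix $C\neq0$, independent of $M$, $S$ and the variables, such that every real solution of
\begin{equation}\label{sec}
\mathcal B\big(e^{4i\Phi_0(\lambda)},\dots,e^{4i\Phi_{N-1}(\lambda)}\big)=1
\end{equation}
is an eigenvalue of $H_C$.
\end{lemma}

\begin{proof}
Identify $\R^2$ with $\C$. Let $J$ be multiplication by $i$ and let $Z=\diag(-1,1)$. Label the real line through $y\neq0$ by the point $y/\bar y$ of the circle. The rotation $e^{2\phi J}$ multiplies labels by $e^{4i\phi}$. The map
\[
m_jy=(y-\bar\alpha_j\bar y)/\sqrt{1-|\alpha_j|^2}
\]
lies in $SL_2(\R)$, and it acts on labels by the M\"obius map in \eqref{szego}.

Choose $A^{(0)}\in SL_2(\R)$ and put $A^{(j+1)}=A^{(j)}m_j^{-1}$. We require that $(A^{(0)})^{-1}e_1$ have label $1$ and that $(A^{(N-1)})^{-1}e_2$ have label $\bar\alpha_{N-1}$. This prescribes the images of the two axes under $(A^{(0)})^{-1}$. The prescribed lines are distinct because $\mathcal B(1,\dots,1)\neq1$, so such a choice exists.

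List the cells as $t=1,\dots,\tau$, wire after wire. Put $A_t=A^{(j)}$ when $t$ lies in wire $j$, and define
\begin{equation}\label{C}
C_{ts}=-A_t^{-1}\big(\sgn(t-s)+Z\big)A_sJ=-(A_tJ)^{\top}\big(\sgn(t-s)J+JZ\big)(A_sJ).
\end{equation}
The second form uses $A^{-1}=J^{\top}A^{\top}J$. Since $J$ is antisymmetric and $JZ$ is symmetric, $C$ is symmetric.

Fix a solution $\lambda$, and let $\phi_{(t)}$ be the phase of cell $t$ at $\lambda$. Put
\[
y_0=e_1,\qquad y_t=A_te^{2\phi_{(t)}J}A_t^{-1}y_{t-1}.
\]
At the end of wire $j$ the vector $A_t^{-1}y_t$ has label $b_j$. Hence \eqref{sec} says that $y_\tau\in\R e_2$. So $y_0$ has zero second component and $y_\tau$ has zero first component. Summing the increments of each component gives
\[
y_t+y_{t-1}=\sum_s\big(\sgn(t-s)+Z\big)(y_s-y_{s-1}).
\]
With $u_t=A_t^{-1}(y_t+y_{t-1})$ and $w_t=JA_t^{-1}(y_t-y_{t-1})$, this reads $Cw=u$.

We now find in each cell, of type $l$ say, a vector $\psi_t$ with port component $w_t$ and
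\[
(B_l-\lambda)\psi_t=-\kappa u_tv .
\]
If $\tan\phi_{(t)}$ is finite, the recursion gives $w_t=-\tan\phi_{(t)}\,u_t$. By \eqref{phase} we can take $\psi_t=-\kappa u_t(B_l-\lambda)^{-1}v$, the inverse being taken on the cyclic subspace of $v$. If $\lambda$ is a pole of \eqref{phase}, then $u_t=0$. We then take a suitable complex multiple of an eigenvector of $B_l$ at $\lambda$ that is not orthogonal to $v$.

Since $Cw=u$, the vector $\psi=\bigoplus_t\psi_t$ satisfies $(H_C-\lambda)\psi=0$. It is nonzero because $y_\tau\ne y_0$.
\end{proof}

\subsection{Density of the phases}

A single phase is irregular on the scale of the level spacing. The next lemma shows that a sum of many phases has a nearly deterministic derivative. The estimate is in $L^1$, so it controls individual spacings. Let $\rho_p$ be the mean eigenvalue density of the $p\times p$ Gaussian unitary ensemble (GUE) with entries of variance $1/p$. In particular, $\rho_1$ is the standard Gaussian density.

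\begin{lemma}\label{lln}
There are numbers $\eps_p(m)$, depending only on $p$ and $m$ and tending to zero as $m\to\infty$, with the following property. If $n_0/n\to1$, \eqref{flat} holds, and $\Phi$ is a sum of $m$ phases of distinct types, then
\[
\limsup_{n\to\infty}\E\Big\|\frac{\Phi'}{\pi md}-\rho_p\Big\|_{L^1(\R)}\le\eps_p(m).
\]
\end{lemma}

\begin{proof}
The norm is at most $2$. We may therefore fix $g$ and prove bounds that are uniform for $g$ in compact subsets of $(0,\infty)$.

\emph{Independence.} Add an independent standard Gaussian $\xi$ to the variable $a_e$. The new variables have the law of $(a'_\gamma+a'_{\gamma^{-1}})/\sqrt2$, where the $a'_\gamma$ are independent standard Gaussians. By Schur orthogonality, the matrices $(\hat a_{lk}+\xi)/\sqrt{n_0}$ are independent GUE matrices.

Using these matrices as the blocks of $B_l$, and $g$ in place of $\kappa$, amounts to the substitution $\lambda\mapsto(\sqrt n\lambda+\xi)/\sqrt{n_0}$ in \eqref{phase}. This substitution tends to the identity, so it changes $\rho_p$ by $o(1)$ in $L^1$. We make this replacement. The functions $X_l=\phi_l'/(\pi d)$ are then independent and identically distributed, with $X_l\ge0$ and $\int X_l\le1$. We drop the index $l$.

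\emph{The mean.} Let $P(\lambda)$ count the poles of \eqref{phase} below $\lambda$. Then $|\phi/\pi-P|\le1/2$. Almost surely the poles are exactly the eigenvalues of the blocks with $c_k\neq0$, and these are distinct. By \eqref{flat}, $(\E P)'=(1-o(1))\,d\rho_p$.

The normalized trace of $B$ is a Gaussian of variance $1/(pd)$. It is independent of the traceless part of $B$, and it simply translates $\phi$ and $P$. Hence $\E(\phi/\pi-P)$ is the convolution of this Gaussian density with a function bounded by $1/2$. Its derivative is at most $\sqrt{pd}=o(d)$ in absolute value. Thus $\E X\to\rho_p$ almost everywhere. Since $\int\E X\le1$, the convergence also holds in $L^1$.

\emph{Large values.} We claim that
\begin{equation}\label{UI}
\lim_{A\to\infty}\limsup_{n\to\infty}\E\int(X-A)_+\,d\lambda=0 .
\end{equation}
In the variable $t=d\cdot\lambda$, the resolvent entry in \eqref{phase} is
\[
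G(t)=\sum_{i=1}^d\frac{w_i}{t_i-t},\qquad t_1<\dots<t_d,\qquad w_i\ge0,\qquad\sum_iw_i=d,
\]
and $\pi X=gG'/(1+g^2G^2)$. Each of the $d+1$ gaps left by the $t_i$ contributes at most $1/d$ to $\int X\,d\lambda$. So it suffices to bound $X$ on all but a small expected fraction of the gaps.

Call the gap $(t_i,t_{i+1})$ \emph{regular} if its length, the lengths of its two neighbours, and the weights $w_i,w_{i+1}$ all lie in $[\delta,1/\delta]$. The expected fraction of irregular gaps tends to zero as $n\to\infty$ and then $\delta\to0$, for four reasons.
\begin{itemize}
\item At most $\delta d$ weights exceed $1/\delta$.
\item Each weight has the form $M|c_k|^2\cdot p|\zeta_1|^2$, with $\zeta$ a uniform unit vector in $\C^p$. Small weights are therefore rare by \eqref{flat}.
\item The expected number of pairs $t_i,t_j$ within distance $\delta$ is at most $2\|\rho_p\|_\infty\delta d$ for pairs from different blocks, and $o(d)$ for pairs from the same block.
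\item At most $2\rho_0\delta d$ gaps longer than $1/\delta$ fit in $[-\rho_0d,\rho_0d]$, for any constant $\rho_0$. The expected fraction of the $t_i$ outside this interval is small when $\rho_0$ is large.
\end{itemize}

On a regular gap let $G_0$ be $G$ without the terms $i$ and $i+1$. On either side of a given $t_j$, the $k$th regular gap not adjacent to $t_j$ is at distance at least $k\delta$. Hence the sum of $\sup G_0'$ over the regular gaps is at most $4d/\delta^2$. Also, Boole's identity \cite[Proposition 2.6]{AW} states that $\{|G|>\Lambda\}$ has measure $2d/\Lambda$.

Consequently, on all but $O(d/(\delta^2\Lambda))$ regular gaps we have $0\le G_0'\le\Lambda$ throughout, and $|G|\le\Lambda$ at some point of the middle third. On these gaps $|G_0|=O(1)$, with constants depending on $\delta$ and $\Lambda$. If $u$ denotes the distance from $t$ to the nearer endpoint, then
\[
G'=O(1+u^{-2}),\qquad |G|\ge\delta/u-O(1).
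\]
Thus $G'=O(1+G^2)$, and $X=O(1)$. Choosing $\delta$ small and then $\Lambda$ large proves \eqref{UI}.

\emph{Averaging.} Split each $X_l$ into $\min(X_l,A)$ and the rest. Bound the variance of the first part pointwise on a compact interval $I$. This gives
\[
\E\Big\|\frac1m\sum_lX_l-\E X\Big\|_{L^1}\le\frac{A|I|}{\sqrt m}+2\int_{\R\setminus I}\E X+2\,\E\int(X-A)_+ .
\]
Let $n\to\infty$, and choose $I$, $A$ and then $m$ large. None of the limiting bounds depends on $q$ or on the sets $S$.
\end{proof}

\section{Circulant matrices over Heisenberg groups}

In this section $\rho$ is the semicircle density and $K$ is the Heisenberg group. Each type of cell occurs $p$ times, so we can build $p$ wires with exactly the same phase.

\subsection{Spacing distribution}

\begin{proof}[Proof of Theorem \ref{all}]
Clearly (c) implies (a). Assume (a). Shifting the index changes $\cS_n$ by $O(1/n)$ in total variation, so $Q$ is stationary. The matrices $H$ and $-H$ have the same law and reversed lists of spacings, so $Q$ is reversible. Finally $\sum_is_i\le n$, and Fatou's lemma gives $\int s_1\,dQ\le1$. This proves (b).

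Assume (b). We first approximate $Q$ by periodic sequences, by the usual argument from ergodic theory. Concatenate independent samples of the first $\lfloor\sqrt p\rfloor$ terms under $Q$, and keep the first $p-1$ terms. The weak law of large numbers applies to the block averages, which are uniformly integrable. So as $p\to\infty$, the empirical law tends to $Q$ and the average term tends to $\int s_1\,dQ\le1$, both in probability. Fix realizations with these properties.

Add $1/p$ to each term, and multiply by a factor $1-o(1)$ so that the sum is less than $p$. Append one term that brings the sum to $p$, and repeat periodically. We obtain the spacings of a set $\Lambda=\Lambda+p$ with $p$ distinct points per period. Let $Q_p$ be their law when the starting point is uniform in a period. Then $Q_p\to Q$. Translate $\Lambda$ so that $0\notin\Lambda$.

Take $N=p$. Let $\alpha_j$ be the Verblunsky coefficients of the uniform measure on the points $e^{2\pi ix/p}$, $x\in\Lambda$. Then $\mathcal B(1,\dots,1)\ne1$. Let every wire contain one cell of each type, in any order. All wires then have the phase $\Phi=\sum_l\phi_l$. With the matrix $C$ of Lemma \ref{secular}, every $\lambda$ with
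\begin{equation}\label{Psi}
\Psi(\lambda):=\frac{2p}{\pi}\,\Phi(\lambda)\in\Lambda
\end{equation}
is an eigenvalue of $H_C$.

Put $\Delta=\|\Psi'/n-\rho\|_{L^1}$. By \eqref{dim} and Lemma \ref{lln},
\[
\limsup_{n\to\infty}\E\Delta\le\eps_p(L)+\frac1p+\|\rho_p-\rho\|_{L^1}.
\]
The number of solutions of \eqref{Psi} is $\int\Psi'+O(p)\ge n(1-\Delta)-O(p)$. Between consecutive solutions, the unfolded spacing is the integral of $n\rho$, and the corresponding spacing of $\Lambda$ is the integral of $\Psi'$. The absolute differences therefore sum to at most $n\Delta$. By (D1) and (D2),
\[
\dist(\cS[H_C],Q_p)=O(\Delta+p/n).
\]

The mean density of the GUE converges pointwise to $\rho$ on $(-2,2)$ \cite{Mehta}, and hence in $L^1$. Choose $p$ large and then $q$ large. This proves \eqref{goal}.

Finally, on the cells the eigenvalue distribution of $T/\sqrt n$ tends to $\rho_p$, by the law of large numbers for the independent GUE blocks in the proof of Lemma \ref{lln}. For the whole core, the Kolmogorov distance from $\rho$ is therefore at most $1/p+\|\rho_p-\rho\|_{L^1}+o(1)$. Section \ref{reduction} now gives (c).
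\end{proof}

\subsection{Symmetry reduced spectrum}

In Lemma \ref{border}, property (iv) came from a change that hardly moves the levels. One might suspect that $Q$ arises only from superposing the symmetry sectors of $H_C$. We show that a suitable order of the cells excludes this.

Take $L>2p$. In wire $j$ list the types in increasing order, except that $2j+1$ and $2j+2$ are exchanged. Let $W$ be the sum of the subspaces $(l,k)$ with $c_k\ne0$. It carries all the levels \eqref{Psi}. We claim that a symmetric operator $Y$ on $W$ that commutes with $H_C$ for all values of the variables is scalar.

The $\hat a_{lk}$ range independently over all Hermitian matrices, and these generate $M_p(\C)$ as a real algebra. So $Y$ acts on the subspace $(l,k)$ by a complex matrix $Y_{lk}$ that mixes the $p$ columns. The matrices $(\sgn(t-s)\pm1)_{t,s}$ are triangular and invertible, so by \eqref{C} the range of $\cI C\cI^{\top}$ is the span of the ports. Thus $Y$ preserves this span, which forces $Y_{lk}=Y_l$.

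The block of $C$ between the types $l$ and $l'$ is $C_*-\diag(\sigma_j)J$. Here $C_*$ does not depend on $l,l'$, and $\sigma_j$ is $1$, $0$ or $-1$ as $l$ follows, equals or precedes $l'$ in wire $j$. Taking $l'=l$ shows that $Y_l$ commutes with $C_*$. It also commutes with $J$. For $l<L$, the blocks $(l,L)$ and $(L,l)$ then give
\[
(C_*\pm J)(Y_l-Y_L)=0,
\]
so $Y_l=Y_L$. The block $(2j+1,2j+2)$ shows that $Y_L$ commutes with the projection onto wire $j$. Hence $Y_L$ is diagonal, and it is real because $Y$ is symmetric. The blocks of $C_*$ between distinct wires are nonzero, so the diagonal entries of $Y_L$ are equal.

\section{Symmetric circulant matrices}

Now let $K$ be trivial and let $\rho=\rho_1$ be the Gaussian density. Since $M\equiv1\pmod q$, the group $\Gamma$ is cyclic and the core is an ordinary symmetric circulant. Its eigenvalue distribution tends to $\rho$. Each type of cell occurs only once, so the wires have different phases. These phases will supply the randomness of the $\beta$-ensemble.

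\subsection{Spacing distribution}

We use the following special case of the theorem of Killip and Stoiciu \cite{KS}. Let $\alpha_0,\dots,\alpha_{N-1}$ have independent uniform arguments, with $|\alpha_{N-1}|=1$ and
\begin{equation}\label{KS}
|\alpha_j|^2=\frac{2}{2+\beta(j+1)},\qquad 0\le j\le N-2 .
\end{equation}
Then, as $N\to\infty$, the set of real $x$ with $\mathcal B(e^{2\pi ix/N},\dots,e^{2\pi ix/N})=1$ converges in law to the scaling limit of the circular $\beta$-ensemble. This limit is $\mathrm{Sine}_\beta$ \cite{Nak}, and it is invariant under reflection.

\begin{proof}[Proof of Theorem \ref{beta}]
For $\beta<\infty$, take $\alpha_j>0$ as in \eqref{KS} and $\alpha_{N-1}=-1$. For $\beta=\infty$, take $N=1$ and $\alpha_0=-1$. In both cases $\mathcal B(1,\dots,1)=-1$.

\emph{Linear phases.} Write $\mathcal B(e^{i\theta_0},\dots,e^{i\theta_{N-1}})=e^{i\Theta(\theta)}$ with $\Theta$ smooth on $\R^N$. The M\"obius maps in \eqref{szego} are orientation preserving diffeomorphisms of the circle. Hence $\Theta-\sum_j\theta_j$ is periodic, and the partial derivatives of $\Theta$ lie between two positive constants. For $\ell_j>0$ with $\sum_j\ell_j=1$, define
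\[
\Lambda_\vartheta=\{x\in\R:\Theta(\vartheta+2\pi x\ell)\in2\pi\Z\}.
\]
This set has density one, its gaps are bounded above and below, and $\Lambda_\vartheta-x=\Lambda_{\vartheta+2\pi x\ell}$. For $\vartheta$ uniform on the torus it is a stationary point process.

Let $Q_{N,\ell}$ be the law of its spacings seen from a typical point. For bounded continuous $f$, the integral $\int f\,dQ_{N,\ell}$ is the torus average of
\begin{equation}\label{palm}
\sum_{x\in\Lambda_\vartheta}\chi(x)\,f(\text{spacings of $\Lambda_\vartheta$ after $x$}),
\end{equation}
where $\chi\ge0$ is continuous, has compact support and has integral one. The expression \eqref{palm} is continuous in $(\vartheta,\ell)$, so $Q_{N,\ell}$ is continuous in $\ell$.

Suppose first that all $\ell_j=1/N$. By induction in \eqref{szego}, putting $z_j=e^{i\vartheta_j}z$ gives the same value of $\mathcal B$ as putting $z_j=z$ and multiplying each $\alpha_j$ by $e^{i(\vartheta_0+\dots+\vartheta_j)}$. These factors are independent and uniform, so $\Lambda_\vartheta$ converges in law to $\mathrm{Sine}_\beta$ as $N\to\infty$.

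The functional \eqref{palm} is continuous at simple configurations that are unbounded to the right. It is dominated by a multiple of $\sum\chi(x)$, whose mean is one both before and after the limit. Its expectation therefore converges, and $Q_{N,\ell}\to Q_\beta$. By continuity we can fix $N$ and \emph{rationally independent} numbers $\ell_j$ such that $Q_{N,\ell}$ is as close to $Q_\beta$ as we wish. For $\beta=\infty$ we have $Q_{1,1}=Q_\infty$ exactly.

Apply Weyl's equidistribution theorem to \eqref{palm} along the flow $\vartheta+2\pi x\ell$. It shows that the measure of the list $\Lambda_\vartheta\cap[0,U]$ is within $\delta_U$ of $Q_{N,\ell}$ for every $\vartheta$, where $\delta_U\to0$ as $U\to\infty$.

\emph{The true phases.} Divide the $L$ cells into wires of sizes $\ell_jL+O(1)$, and take $C$ from Lemma \ref{secular}. Regard $\theta_j=4\Phi_j$ as a function of the unfolded variable $x\in(0,n)$, and put
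\[
\Delta=\frac1n\sum_j\int_0^n\Big|\frac{d\theta_j}{dx}-2\pi\ell_j\Big|\,dx
=\sum_j\Big\|\frac{4\Phi_j'}{n}-2\pi\ell_j\rho\Big\|_{L^1}.
\]
By \eqref{dim} and Lemma \ref{lln}, $\limsup_n\E\Delta$ tends to zero as $q\to\infty$. The function $\Theta(\theta(x))$ is strictly increasing. By Lemma \ref{secular}, the points where it lies in $2\pi\Z$ are unfolded eigenvalues of $H_C$.

Cut $(0,n)$ into intervals of length $U$, and fix $0<\eta<1$. Call an interval good if it contributes at most $\eta$ to $n\Delta$. The fraction of intervals that are not good is at most $U\Delta/\eta$. On a good interval starting at $x_0$,
\[
\Theta(\theta(x))=\Theta\big(\theta(x_0)+2\pi(x-x_0)\ell\big)+O(\eta).
\]
Apart from $O(1)$ points near its ends, the solutions in this interval therefore match the points of $x_0+\Lambda_{\theta(x_0)}$ in order, with errors $O(\eta)$. In particular, the interval contains $U+O(1)$ solutions. So the good intervals account for all but a fraction $O(1/U+U\Delta/\eta)+o(1)$ of the eigenvalues. By (D1), (D2) and the convexity of $\dist$,
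\[
\dist(\cS[H_C],Q_{N,\ell})\le\delta_U+O\Big(\eta+\frac1U+\frac{U\Delta}{\eta}\Big)+o(1).
\]
The constants depend only on $N$ and $\beta$. Choose $U$ large, $\eta$ small and then $q$ large. This proves \eqref{goal}, and Section \ref{reduction} completes the proof.
\end{proof}

\subsection{A restriction on the spacings}

Theorem \ref{all} would be false if $\Gamma$ were required to be cyclic. We adapt the proof of the Minami estimate in \cite{CGK}. On a subspace of codimension at most two, a symmetric circulant has the form $T/\sqrt n=\sum_kE_kP_k$, with projections $P_k$ of rank two. Given the other eigenvalue parameters and the border, $E_k$ has a bounded density.

Let $\Pi_I$ be the spectral projection of $H/\sqrt n$ for an interval $I$, and let $\nu_I$ be its rank. By spectral averaging, the conditional mean of $\Tr P_k\Pi_I$ is $O(|I|)$. If $\nu_I\ge3$, then $I$ still contains a level after $E_k$ is resampled. Hence
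\[
\E\Big[\sum_k\Tr P_k\Pi_I\,;\ \nu_I\ge3\Big]=O(n|I|)\,\E\nu_I .
\]
Sum this over a partition of $\R$ into intervals of length $\delta/n$. The expected number of levels in intervals with $\nu_I\ge3$ is $O(\delta n)+o(n)$. Using also the partition shifted by half a step, we see that every limit $Q$ of an admissible sequence with cyclic core satisfies $Q(s_1=s_2=0)=0$.

\section{Summary and discussion}

For real symmetric patterns with $(n+1)/2$ independent standard Gaussian entries, the limiting spacings are subject only to the three elementary conditions of stationarity, reversibility and mean at most one. Requiring the semicircle law and the absence of exact symmetries imposes nothing further. The differences observed in \cite{AS} are thus instances of a complete failure of universality in this class. A symmetric circulant, whose distinct levels are Poisson, acquires orthogonal, unitary or symplectic statistics, or becomes equally spaced, when a vanishing proportion of rows is added.

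The construction has three limitations. First, the variable $g$ occurs an unbounded number of times in some rows, so the patterns fall outside the class with bounded repetitions per row studied in \cite{Bose}. Second, all variables have the same variance. The weight $\exp(-A\Tr H^2)$ used in \cite{AS} would give $g$ a smaller variance, and our theorems do not cover that normalization. Third, the patterns retain approximate symmetries from the core, as the palindromic Toeplitz pattern does. We do not know which spacing laws remain possible when any one of these features is excluded.

\end{document}
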